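\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}

\begin{document}

\title{\bf Decay up to finitely many modes for the wave-plate system with one damping disjoint from a non-resonant coupling patch}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study a weakly coupled wave-plate system with positive energy in a bounded domain of $\R^n$, $n\ge2$. One equation is damped on an open set that does not meet the coupling region. The coupling coefficient is smooth and positive on the closure of a smooth interior patch with connected complement, and is zero elsewhere. We assume that no double normal of the patch satisfies an explicit resonance relation; generic patches and all ellipsoids other than balls qualify. Then, for every such coefficient and every position of the damping, there are at most finitely many undamped modes, and smooth solutions orthogonal to them decay like $1/\log t$. There are no undamped modes for an open dense set of coefficients, nor when the plate is damped and the patch is a small copy of a fixed admissible shape. If the wave is damped near the whole boundary, the rate becomes $(\log t)^{-2}$. If, in addition, the domain is a square or a cube and the patch is analytic and positively curved, the optimal rate is $t^{-1/4}$. For concentric balls in $\R^3$, which are resonant, any prescribed rate can fail. The main tool is an uncertainty principle on the boundary of the patch.
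\end{abstract}

\noindent{\bf Key Words}. Indirect stabilization, coupled wave-plate equations, disjoint regions, non-radiating source, uncertainty principle, resolvent estimate.

\section{Introduction}

Let $\Omega\subset\R^n$, $n\ge2$, be a bounded domain whose boundary $\Gamma$ is of class $C^4$. We are concerned with the system
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
y_{tt}-\Delta y+c(x)z+\alpha d(x)y_t=0&\text{in }\R^+\times\Omega,\\[1mm]
z_{tt}+\Delta^2z+c(x)y+(1-\alpha)d(x)z_t=0&\text{in }\R^+\times\Omega,\\[1mm]
y=z=\Delta z=0&\text{on }\R^+\times\Gamma .
\end{array}\right.
\end{equation}
The coupling $c$ and the damping $d$ are bounded and nonnegative. The wave is damped when $\alpha=1$ and the plate when $\alpha=0$. The other component can lose energy only through the coupling.

For a single wave equation, geometric control gives exponential decay \cite{BLR}, and a damping on any open set gives logarithmic decay \cite{Le,LR,Bu}. Polynomial decay of weakly coupled systems was obtained under stronger hypotheses on the coefficients in \cite{ACK,ABL,Te}, among others. Without geometric conditions, logarithmic decay was proved by Fu \cite{Fu} for two waves and by Fu and L\"u \cite{FL} for \eqref{sys}. Both papers need an open set on which $c$ and $d$ are simultaneously positive, and \cite{FL} poses the case of disjoint regions as an open problem. For two waves in one dimension, disjoint regions are treated in \cite{ABL,ABN}, and \cite{CW} has a counterexample for coupling by velocities. We know of no published decay result for \eqref{sys} with disjoint regions and $n\ge2$.

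We treat this problem for couplings that jump across the boundary of a patch, as when a membrane is attached to a plate by an elastic layer. High frequencies then turn out to be governed by the shape of the patch. Under an explicit condition on its double normals, we prove logarithmic decay up to finitely many modes, for every smooth positive coefficient on the patch and every damping region. Neither the condition nor the finitely many modes can be omitted in general. When the wave is damped near the whole boundary we obtain faster rates, including an optimal polynomial one in a square.

If the regions overlap, the equation of the damped component expresses the other component on their intersection. This step, which is central in \cite{Fu,FL}, is not available here. Carleman estimates only show that the damped component is small outside the patch. One has to exclude that the other component, multiplied by $c$, is almost a non-radiating source.

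Our argument uses a feature of the wave-plate pair. At time frequency $\tau$, the wave has wavelength of order $\tau^{-1}$ and the plate $\tau^{-1/2}$. The jump of $c$ therefore exchanges plate oscillations only with waves that travel almost normally to the boundary of the patch. Two such waves can cancel only along a line that is normal to this boundary twice. Moreover, $\tau^{-1/2}$ is exactly the width of a Fresnel zone of the wave. At this scale each contribution becomes a quadratic exponential times an entire function of exponential type, and such terms cannot cancel unless their quadratic forms coincide.

Related cancellation questions arise in the Pompeiu and Schiffer problems \cite{Be,BY} and in the study of non-scattering wave numbers \cite{BPS,VX,Xi}. The high-frequency results among these use stationary phase with a fixed amplitude. Our amplitude is unknown, depends on $\tau$, and oscillates at the scale where stationary phase ceases to apply. From \cite{FL} we keep the reduction to a resolvent estimate and the idea of factoring the plate operator.

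Section~\ref{s2} states the results. Section~\ref{s3} contains estimates for scalar elliptic operators, and Section~\ref{s4} the uncertainty principle. Section~\ref{s5} gives two observability inequalities, one for each $\alpha$. The main results are deduced in Section~\ref{s6}.

\section{Statement of the main results}\label{s2}

A \emph{patch} is a nonempty open set $D$ with $C^\infty$ boundary $S$ such that $\overline D\subset\Omega$ and $\Omega\setminus\overline D$ is connected. It need not be convex or connected. Let $\lambda_1$ be the first Dirichlet eigenvalue of $-\Delta$ in $\Omega$. We assume that
\begin{equation}\label{hc}
c=a\,1_D,\qquad a\in C^\infty(\overline D),\qquad 0<a<\lambda_1^{3/2}\ \text{ on }\overline D,
\end{equation}
and that
\begin{equation}\label{hd}
d\ge d_0>0\ \text{ on a nonempty open set }\omega\subset\Omega\setminus\overline D .
\end{equation}
The upper bound on $a$ serves only to make the energy positive.

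\begin{definition}
A \emph{double normal} is a pair of points $x$ and $x'=x+\ell e$ of $S$, with $\ell\ne0$, such that the unit vector $e$ is normal to $S$ at both. Near these points write $S$ as a graph over its tangent plane, with heights $\frac12Q\xi\cdot\xi+O(|\xi|^3)$ and $\frac12Q'\xi\cdot\xi+O(|\xi|^3)$ in the direction $e$, where $\xi\in e^\perp$. The double normal is \emph{resonant} if
\begin{equation}\label{res}
(I+\ell Q')(I-\ell Q)=I .
\end{equation}
The patch is \emph{non-resonant} if it has no resonant double normal.
\end{definition}

\begin{remark}
For a convex patch with positive curvature, \eqref{res} says that the two matrices of radii of curvature add up to $|\ell|I$. Every ellipsoid other than a ball is therefore non-resonant. In general, the double normals are the critical points of $|x-x'|^2$ off the diagonal of $S\times S$, and \eqref{res} says that the Hessian has the largest possible nullity, $n-1$. By multijet transversality, non-resonant patches are open and dense among smooth patches.
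\end{remark}

Put $W=(y,z)$ and
\[
L=\begin{pmatrix}-\Delta&c\\c&\Delta^2\end{pmatrix},\qquad
\cD=\begin{pmatrix}\alpha d&0\\0&(1-\alpha)d\end{pmatrix},
\]
where $\Delta$ is the Dirichlet Laplacian. The operator $L$ is self-adjoint and positive definite. Let
\[
H=H_0^1(\Omega)\times\big(H^2(\Omega)\cap H_0^1(\Omega)\big)\times L^2(\Omega)^2 ,
\]
with $\|(W,W')\|_H^2=\|L^{1/2}W\|_{L^2}^2+\|W'\|_{L^2}^2$, which is twice the energy. The operator $\cA(W,W')=(W',-LW-\cD W')$, with domain $D(L)\times D(L^{1/2})$, has compact resolvent and generates the contraction semigroup of \eqref{sys}. Let $H_0$ be the closed span of the \emph{undamped modes}, that is, of the eigenvectors of $\cA$ with imaginary eigenvalue.

We call \eqref{sys} \emph{essentially stable at rate} $r(t)$ if $\dim H_0<\infty$ and
\begin{equation}\label{dec}
\|e^{t\cA}U\|_H\le C\,r(t)\|U\|_{D(\cA)},\qquad U\in D(\cA)\cap H_0^\perp,\quad t\ge0 .
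\end{equation}

\begin{theorem}\label{t1}
Assume \eqref{hc} and \eqref{hd}, and let $D$ be non-resonant. Then, for $\alpha=0$ and for $\alpha=1$, the system \eqref{sys} is essentially stable at rate $1/\log(2+t)$.
\end{theorem}

This follows from a resolvent estimate.

\begin{theorem}\label{t2}
With the hypotheses of Theorem~\ref{t1}, there are $C,\tau_0>0$ such that
\[
\|(i\tau-\cA)^{-1}\|_{\mathcal L(H)}\le e^{C|\tau|},\qquad\tau\in\R,\quad|\tau|\ge\tau_0 .
\]
\end{theorem}

In the next two situations, \eqref{dec} holds for all $U\in D(\cA)$.

\begin{theorem}\label{t3}
{\rm(i)} Let $\alpha=0$. Fix a bounded smooth open set $D_*$ without resonant double normals, and $a\in C^\infty(\overline\Omega)$ with $0<a<\lambda_1^{3/2}$. There is $\varepsilon_0>0$ such that $H_0=\{0\}$ for every patch $D=x_0+\varepsilon D_*$ with $0<\varepsilon\le\varepsilon_0$ and every $d$ satisfying \eqref{hd}.

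{\rm(ii)} Fix $\alpha\in\{0,1\}$, a non-resonant patch $D$, and $d$ satisfying \eqref{hd}. Then $H_0=\{0\}$ for a set of coefficients $a$ that is open and dense, in the topology of $C^\infty(\overline D)$, among those satisfying \eqref{hc}.
\end{theorem}

\begin{theorem}\label{t4}
With the hypotheses of Theorem~\ref{t1}, let $\alpha=1$ and suppose that $\omega$ contains all points of $\Omega$ sufficiently close to $\Gamma$.

{\rm(i)} The system is essentially stable at rate $(\log(2+t))^{-2}$.

{\rm(ii)} If the $C^4$ domain is replaced by $\Omega=(0,\pi)^n$, the system is essentially stable at rate $(1+t)^{-1/5}$, and Theorem~\ref{t3}{\rm(ii)} still holds.

{\rm(iii)} If $\Omega=(0,\pi)^n$ with $n\in\{2,3\}$, and $S$ is real analytic with positive curvature, the system is essentially stable at rate $(1+t)^{-1/4}$ and at no rate $o(t^{-1/4})$.
\end{theorem}

The last result shows that the theorem of \cite{FL} does not extend unchanged to disjoint regions.

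\begin{theorem}\label{t5}
Consider dampings that vanish on $D$.

{\rm(i)} Let $\alpha=1$ and let $D_*$ be any patch in a smooth bounded domain $\Omega_*$. If $\varepsilon$ is small, $\Omega=\varepsilon\Omega_*$ and $D=\varepsilon D_*$, then $H_0\neq\{0\}$ for some $a$ satisfying \eqref{hc}.

{\rm(ii)} Let $\alpha\in\{0,1\}$, $n=3$, $D=B(0,R_1)$, $\Omega=B(0,R_2)$ and $a=1$. For every positive function $r(t)\to0$, there is a dense $G_\delta$ subset of $\{0<R_1<R_2<1\}$ on which no such damping makes \eqref{sys} essentially stable at rate $r(t)$.
\end{theorem}

\begin{remark}
The rates in Theorems~\ref{t1} and~\ref{t4}(i) cannot be improved in general; see Remark~\ref{wg}. We do not claim that every resonant patch behaves like the ball, and we do not treat couplings without a jump.
\end{remark}

\section{Carleman estimate and frequency localization for elliptic operators}\label{s3}

We write $\|\cdot\|_G$ for the norm of $L^2(G)$, $\|\cdot\|=\|\cdot\|_\Omega$, $\nu$ for the outer unit normal and $\nabla'$ for the tangential gradient. Positive constants $C,\delta$ may change from line to line.

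For a bounded regular open set $G$, Rellich's multiplier $2x\cdot\nabla\bar u+(n-1)\bar u$ gives
\begin{equation}\label{rel}
\|u\|_G\le C\big(\kappa^{-1}\|(\Delta+\kappa^2)u\|_G+\|u\|_{\partial G}+\kappa^{-1}\|\nabla u\|_{\partial G}\big)
\end{equation}
for $u\in H^2(G)$ and $\kappa\ge1$. The same multiplier, or $\bar u$ when $\zeta<0$, gives
\begin{equation}\label{rel0}
(1+|\zeta|)^{1/2}\|u\|_G\le C\|(\Delta+\zeta)u\|_G,\qquad u\in H^2_0(G),\quad\zeta\in\R .
\end{equation}
The outgoing right inverse $R_\kappa$ of $\Delta+\kappa^2$ in $\R^n$ satisfies the classical bound
\begin{equation}\label{free}
\|R_\kappa(1_GF)\|_{H^j(G)}\le C\kappa^{j-1}\|F\|_G,\qquad j=0,1,2,\quad\kappa\ge1 .
\end{equation}

The first lemma is a Carleman estimate with the weight of \cite{FI}. We keep the boundary terms, as in \cite{LR}, because their signs will matter.

\begin{lemma}\label{car}
Let $G$ be a bounded $C^4$ domain, and let $O$ and $G'\Subset G$ be nonempty open subsets of $G$. There are $C,\delta>0$ such that, for $\zeta\in\R$, $\mu\ge C(1+|\zeta|)^{1/2}$ and $u\in H^2(G)$,
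\begin{multline*}
e^{\delta\mu}\|u\|_{H^1(G')}+\mu\|u\|_G+\mu\|u\|_{\partial G}+\|\partial_\nu u\|_{\partial G}\\
\le C\|\nabla'u\|_{\partial G}+e^{C\mu}\big(\|(\Delta+\zeta)u\|_G+\|u\|_O\big).
\end{multline*}
\end{lemma}

\begin{proof}
We may take $u$ real. Fix a ball $O'\Subset O$. By \cite{FI} there is $\psi\in C^3(\overline G)$, positive in $G$ and zero on $\partial G$, with no critical point in $\overline G\setminus O'$. Set $\varphi=e^{\beta\psi}-1$, $v=e^{\mu\varphi}u$, $V=\mu^2|\nabla\varphi|^2+\zeta$, and
\[
I_1=\Delta v+Vv,\qquad I_2=-2\mu\nabla\varphi\cdot\nabla v-2\mu(\Delta\varphi)v .
\]
Then $I_1+I_2=e^{\mu\varphi}(\Delta+\zeta)u-\mu(\Delta\varphi)v$. Since $\nabla\varphi=-|\nabla\varphi|\nu$ on $\partial G$, integration by parts gives
\begin{align*}
\frac1\mu\int_GI_1I_2={}&\int_G\Big[2\varphi''(\nabla v,\nabla v)+\Delta\varphi|\nabla v|^2+(\nabla V\cdot\nabla\varphi-V\Delta\varphi)v^2+2v\nabla\Delta\varphi\cdot\nabla v\Big]\\
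&+\int_{\partial G}\Big[|\nabla\varphi|\big(|\partial_\nu v|^2-|\nabla'v|^2+Vv^2\big)-2(\Delta\varphi)v\,\partial_\nu v\Big].
\end{align*}
The first two terms are together at least $e^{\beta\psi}(\beta^2|\nabla\psi|^2-C\beta)|\nabla v|^2$. The coefficient of $v^2$ in $G$ is $\mu^2e^{3\beta\psi}(\beta^4|\nabla\psi|^4+O(\beta^3))-\zeta\Delta\varphi$. Fix $\beta$ large. For $\mu\ge C(1+|\zeta|)^{1/2}$ we obtain
\begin{multline*}
\|\nabla v\|_G^2+\mu^2\|v\|_G^2+\|\partial_\nu v\|_{\partial G}^2+\mu^2\|v\|_{\partial G}^2\\
\le C\big(\|e^{\mu\varphi}(\Delta+\zeta)u\|_G^2+\|\nabla'v\|_{\partial G}^2+\mu^2\|v\|_{H^1(O')}^2\big).
\end{multline*}
Now use $\varphi=0$ on $\partial G$, $\inf_{G'}\varphi>0$, and the interior estimate for $\nabla u$ on $O'$.
\end{proof}

In particular, for any nonempty open $O\subset\Omega$ and $|\zeta|\ge1$,
\begin{equation}\label{uc}
\|u\|\le e^{C\sqrt{|\zeta|}}\big(\|(\Delta+\zeta)u\|+\|u\|_O\big),\qquad u\in H^2(\Omega)\cap H_0^1(\Omega).
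\end{equation}

Next, fix a small $s_0$. We identify $\cC=S\times(-s_0,s_0)$ with a collar of $S$ by $(x,s)\mapsto x+s\nu(x)$, where $\nu$ points out of $D$. Let $\cC_-=\cC\cap D$ and
\[
\Lambda=(1-\Delta_S)^{1/2},\qquad\Pi_\rho=1_{[0,\rho]}(\Lambda),\qquad\Pi_\rho^\perp=I-\Pi_\rho .
\]
A \emph{cut-off at level} $\rho$ is an operator $T=\chi_1(s)\chi_2(\Lambda/\rho)$. Here $\chi_1\in C_c^\infty(-s_0,s_0)$ equals $1$ near $0$, and $\chi_2$ is smooth, supported in $(1/2,\infty)$ and equal to $1$ on $[1,\infty)$. We write $T\prec\tilde T$ if $\tilde\chi_j=1$ near the support of $\chi_j$ for $j=1,2$.

We use the following standard facts of the functional calculus on $S$ (see \cite[Chapter 14]{Zw}). The operators $\chi_2(\Lambda/\rho)$ are pseudodifferential of order $0$, uniformly in $\rho\ge1$. For smooth $b$, the operator $\Pi_{2\rho}^\perp b\,\Pi_\rho$ is $O(\rho^{-\infty})$ between any two Sobolev spaces. Finally, let $O$ be $\cC$ or $\cC_-$, and let $Q$ be a differential operator of order $j$ with smooth coefficients, or $Q=c$ and $j=0$. If $T\prec\tilde T$, then for every $N$
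\begin{equation}\label{loc}
\|TQv\|_O\le C\|\tilde Tv\|_{H^j(O)}+C\rho^{-N}\|v\|_{H^j(O)} .
\end{equation}

\begin{lemma}\label{tan}
There is $M_0$ with the following property. Let $l\in\{1,2\}$, $\zeta\in\R$, and let $T\prec\tilde T$ be cut-offs at level $\rho\ge M_0(1+|\zeta|)^{1/(2l)}$. Let $v\in H^{2l}(O)$, where either $O=\cC$, or $O=\cC_-$ and $\partial_s^jv=0$ on $S$ for $j<l$. Then for every $N$
\[
\|Tv\|_{H^{2l}(O)}\le C_N\|\tilde T(\Delta^l+\zeta)v\|_O+C_N\rho^{-N}\|v\|_{H^{2l}(O)} .
\]
\end{lemma}

\begin{proof}
The function $Tv$ satisfies the Dirichlet conditions for $\Delta^l$ on $\partial O$, and its tangential frequencies are at least $\rho/2$. Hence
\[
\|Tv\|_{H^{2l}}\le C_*\|\Delta^lTv\|_O,\qquad\|Tv\|_O\le C_*\rho^{-2l}\|Tv\|_{H^{2l}},
\]
with $C_*$ independent of $T$. For $M_0$ large, this gives $\|Tv\|_{H^{2l}}\le2C_*\|(\Delta^l+\zeta)Tv\|_O$. Take $T\prec T_1\prec\tilde T$. The commutator $[\Delta^l,T]$ has order $2l-1$ uniformly in $\rho$, and $\|T_1v\|_{H^{2l-1}}\le C\rho^{-1}\|T_1v\|_{H^{2l}}$. Therefore
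\[
\|Tv\|_{H^{2l}}\le C\|\tilde T(\Delta^l+\zeta)v\|_O+C\rho^{-1}\|T_1v\|_{H^{2l}}+C\rho^{-N}\|v\|_{H^{2l}} .
\]
Repeat this along a chain $T\prec T_1\prec\dots\prec T_N\prec\tilde T$.
\end{proof}

The next lemma is an instance of the principle, familiar from \cite{DF}, that a solution with growth $e^{B\kappa}$ behaves like a polynomial of degree $O(\kappa)$. Its bounds involve only $\|u\|_D$, which may be exponentially smaller than $\|u\|$.

\begin{lemma}\label{band}
For every $B>0$ there are $M,\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$, $(\Delta+\kappa^2)u=0$ in $\Omega$, and $\|u\|\le e^{B\kappa}\|u\|_D$. Then, for all $b\in C^\infty(\overline D)$, all multi-indices $\beta$ and all $N$,
\begin{equation}\label{b1}
\|\Pi_\rho^\perp(b\,\partial^\beta u)(\cdot,s)\|_S\le C\rho^{-N}\|u\|_D,\qquad\rho\ge M\kappa,\quad-s_0<s\le0,
\end{equation}
where $C$ depends on $B,b,\beta,N$. Moreover,
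\begin{equation}\label{b2}
\|u\|_{H^j(D)}\le C_j\kappa^j\|u\|_D,\qquad\|u\|_D\le C\big(\|u\|_S+\kappa^{-1}\|\partial_\nu u\|_S\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\|u\|_D=1$.

\emph{Step 1. Approximation by polynomials.} Let $\chi_0$ be a radial cut-off with small support, equal to $1$ near $0$. By the mean value property, for $x$ near $\overline D$,
\[
\int_\Omega\chi_0(x-w)e^{-J|x-w|^2}u(w)\,dw=u(x)\int\chi_0(w)e^{-J|w|^2+i\kappa w_1}dw .
\]
The last integral equals $(\pi/J)^{n/2}e^{-\kappa^2/(4J)}+O(e^{-\delta J})$. On the left, drop $\chi_0$ and replace the exponential by its Taylor polynomial of order $CJ$. This changes the kernel by $O(e^{-\delta J})$ in every $C^j$ norm. Thus, for $J\ge C(B)\kappa$, there is a polynomial $P$ of degree at most $CJ$ with
\[
\|u-P\|_{C^j(\overline D)}\le C_je^{-\delta J}\quad\text{for all }j .
\]
The set $\overline D$ is a union of closed balls of a fixed radius. By the Markov and Nikolskii inequalities on these balls, $P_\beta=\partial^\beta P$ and $\nabla P_\beta$ are bounded on $D$ by $CJ^{N_\beta}$ for some $N_\beta$.

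\emph{Step 2. Complex tangential directions.} If a polynomial $p$ of degree $j$ is bounded by $1$ on the real unit ball, then
\begin{equation}\label{bw}
|p(w)|\le\exp\big(j|\operatorname{Im}w|+j|1-w\cdot w|^{1/2}\big),\qquad w\in\mathbb C^n .
\end{equation}
Indeed, $(w,\sqrt{1-w\cdot w})=e_1\cos(i\sigma)+e_2\sin(i\sigma)$ for some orthonormal $e_1,e_2\in\R^{n+1}$ and some $\sigma\ge0$, and $\sinh\sigma$ is the length of the imaginary part of this vector. On the great circle through $e_1,e_2$, the function $p$ is a trigonometric polynomial of degree at most $j$, bounded by $1$. So $|p(w)|\le e^{j\sigma}$.

Let $x(\xi)$ be a local parametrization of $S\times\{s\}$, and let $b_1(\xi)$ be the product of $b$ with a cut-off in this chart. Given $\eta\in\R^{n-1}\setminus\{0\}$, put $e=\eta/|\eta|$ and, for any smooth $F(\xi)$,
\[
F^\sigma=\sum_{j\le N}\frac{(-i\sigma e\cdot\nabla_\xi)^jF}{j!},\qquad\text{so that}\quad(\partial_\sigma+ie\cdot\nabla_\xi)F^\sigma=O(\sigma^N).
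\]
We have $x^\sigma=x-i\sigma v+O(\sigma^2)$ with $v$ tangent to $S\times\{s\}$. Apply \eqref{bw} in a ball of fixed radius, contained in $\overline D$ and tangent to this surface at $x$. In the normalized coordinates of the ball, $1-x^\sigma\cdot x^\sigma=O(\sigma^2)$. Hence
\[
|P_\beta(x^\sigma)|+|\nabla P_\beta(x^\sigma)|\le CJ^{N_\beta}e^{C_1J\sigma},\qquad0\le\sigma\le\sigma_N .
\]
Taking $\sigma_N$ small, we can choose $C_1$ independent of $N$, $b$ and $\beta$. Put
\[
I(\sigma)=\int e^{-i\eta\cdot\xi-\sigma|\eta|}\,b_1^\sigma\,P_\beta(x^\sigma)\,d\xi .
\]
The operator $\partial_\sigma+ie\cdot\nabla_\xi$ annihilates the exponential. For $|\eta|\ge2C_1J$ we therefore have $|I'(\sigma)|\le CJ^{N_\beta}\sigma^Ne^{-\sigma|\eta|/2}$ and $|I(\sigma_N)|\le CJ^{N_\beta}e^{-\sigma_N|\eta|/2}$. It follows that $|I(0)|\le CJ^{N_\beta}|\eta|^{-N}$.

So the local Fourier transforms of $bP_\beta$ are $O(|\eta|^{-\infty})$ for $|\eta|\ge2C_1J$. Take $J=\epsilon\rho$, with a small $\epsilon$ depending only on the geometry. The functional calculus and Step~1 give \eqref{b1}.

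\emph{Step 3.} By dyadic summation, \eqref{b1} holds in every Sobolev norm on $S$. For $j\ge2$, the elliptic and trace estimates then give
\begin{align*}
\|u\|_{H^j(D)}&\le C\big(\kappa^2\|u\|_{H^{j-2}(D)}+\|u\|_{H^{j-1/2}(S)}\big)\\
&\le C\big(\kappa^2\|u\|_{H^{j-2}(D)}+\kappa\|u\|_{H^{j-1}(D)}+1\big).
\end{align*}
Interpolation yields the first part of \eqref{b2}. The second follows from \eqref{rel}, since $\|\nabla'u\|_S\le M\kappa\|u\|_S+C$.
\end{proof}

\section{An uncertainty principle on the boundary of the patch}\label{s4}

From now on $\tau$ is large and $k=\sqrt\tau$. For $h\in L^2(\mathbb S^{n-1})$, the function
\[
U_h(x)=\tau^{(n-1)/2}\int_{\mathbb S^{n-1}}e^{i\tau\theta\cdot x}h(\theta)\,d\theta
\]
solves $(\Delta+\tau^2)U_h=0$, and $\|U_h\|_{H^j(\Omega)}\le C\tau^j\|h\|_{L^2}$ (see \cite{AH}). For $p=(p_0,p_1)\in L^2(S)^2$, the size of the far field of $p$ is
\[
\cN(p)=\sup_{\|h\|_{L^2}=1}\Big|\int_S\big(p_1U_h-\tau^{-1}p_0\,\partial_\nu U_h\big)\Big| .
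\]
For $w\in H^2(D)$ let $\gamma w=(w,\tau^{-1}\partial_\nu w)|_S$. The trace inequality and Green's formula give
\begin{equation}\label{far}
\cN(p)\le Ck\|p\|_S,\qquad\cN(\gamma w)=\tau^{-1}\sup_{\|h\|_{L^2}=1}\Big|\int_DU_h\,(\Delta+\tau^2)w\Big| .
\end{equation}

\begin{theorem}\label{up}
Let $D$ have no resonant double normal. For every $M>0$ there are $C,\tau_0$ such that
\[
\|p\|_S\le C\cN(p)\qquad\text{whenever }\tau\ge\tau_0\text{ and }p=\Pi_{M\sqrt\tau}\,p .
\]
\end{theorem}

\begin{proof}
Suppose not. Along a sequence $\tau\to\infty$ we then have $p=\Pi_{Mk}p$, $\|p\|_S=1$ and $\cN(p)\le\varepsilon$, with $0<\varepsilon\to0$. We pass to subsequences without comment. For a fixed sign $\sigma$, the function $q=p_1-i\sigma p_0$ satisfies $\|q\|_S\ge1$.

\emph{Step 1. Beams along the normal lines.} Let $P_x$ be the orthogonal projection onto $\nu(x)^\perp$. We measure the distance between the normal lines at $x,x'\in S$ by
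\[
\varrho(x,x')=|P_x(x'-x)|+|P_x\nu(x')| ,
\]
which is comparable to $\varrho(x',x)$. Cover $S$ by finitely many small pieces on which $\nu$ is nearly constant. If $\varrho(x,\cdot)$ is small somewhere on a piece, then $P_x$ is bi-Lipschitz on that piece. So $\{\varrho(x,\cdot)\le r\}$ has measure at most $Cr^{n-1}$, and the kernel $K(x,x')=k^{n-1}(1+k\varrho(x,x'))^{-n}$ satisfies
\begin{equation}\label{schur}
\sup_x\int_SK(x,x')\,dx'+\sup_{x'}\int_SK(x,x')\,dx\le C .
\end{equation}

Fix $\phi\in C_c^\infty(\R^n)$. For $x_0\in S$ and $e=\sigma\nu(x_0)$, define
\[
U^{x_0}(x)=\int_{e^\perp}e^{i\tau\theta_\eta\cdot(x-x_0)}\phi(\eta)\,d\eta,\qquad\theta_\eta=\frac\eta k+\Big(1-\frac{|\eta|^2}\tau\Big)^{1/2}e .
\]
This is $U_h$ with the density $h_{x_0}(\theta)=(\theta\cdot e)_+\,\phi(kP_{x_0}\theta)\,e^{-i\tau\theta\cdot x_0}$. The densities $h_x$ and $h_{x'}$ have disjoint supports unless $|\nu(x)-\nu(x')|\le C/k$. In that case, write their inner product in the variable $\eta$. Up to a constant phase, it is $k^{1-n}$ times the integral of $e^{ik\eta\cdot P_x(x'-x)}$ against a function bounded in $C_c^\infty$. Hence
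\[
k^{2(n-1)}|\langle h_x,h_{x'}\rangle|\le C_\phi K(x,x').
\]
By Schur's test, the function
\[
b_\phi(x_0)=k^{n-1}\int_S\big(p_1U^{x_0}-\tau^{-1}p_0\,\partial_\nu U^{x_0}\big)
\]
satisfies $\|b_\phi\|_S\le C_\phi\,\cN(p)\le C_\phi\varepsilon$.

\emph{Step 2. Choice of one line.} Take $\phi_l\in C_c^\infty(\R^n)$, $l\ge0$, dense in the Schwartz class. Since $p=\Pi_{Mk}p$, there are constants $\epsilon_l>0$, independent of $\tau$, such that
\begin{gather*}
E=\sum_{l\ge0}\Big(\epsilon_lk^{-2l}|\nabla_S^lp|^2+(2Mk)^{-4l}|\Delta_S^lp|^2\Big),\\
E^*(x)=1+\int_SK(x,x')E(x')\,dx'+\varepsilon^{-2}\sum_{l\ge0}\epsilon_l|b_{\phi_l}(x)|^2
\end{gather*}
have bounded integrals over $S$. As $\|q\|_S\ge1$, some $x_0\in S$ satisfies $E^*(x_0)\le C|q(x_0)|^2$. In particular $|q(x_0)|$ is bounded below. After dividing $p$ by $q(x_0)$, we have
\begin{equation}\label{sel}
q(x_0)=1,\qquad\int_SK(x_0,\cdot)E\le C,\qquad b_{\phi_l}(x_0)\to0,\qquad\|p\|_{H^j(S)}\le C_jk^j .
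\end{equation}

\emph{Step 3. The limit at the Fresnel scale.} By a convergent sequence of rigid motions, we may assume that $x_0=0$ and that $e$ is the last coordinate vector. The surfaces $S$ and the functions $\phi_l$ now depend on $\tau$ and converge smoothly. In this proof write $x=(X/k,s)$ with $X\in\R^{n-1}$. For $\phi=\phi_l$ we have $U^{x_0}=e^{i\tau s}\Phi_\tau(s,X)$, where
\[
\Phi_\tau(s,X)\longrightarrow\Phi(s,X)=\int e^{i\eta\cdot X-is|\eta|^2/2}\phi(\eta)\,d\eta .
\]
The convergence holds in the Schwartz class in $X$, with all $s$-derivatives, uniformly for bounded $s$. In the same sense, $\tau^{-1}e^{-i\tau s}\nabla U^{x_0}\to i\Phi\,e$.

The limit surface meets the $s$-axis orthogonally at finitely many heights $s_1=0,s_2,\dots,s_I$, because such points are isolated and form a compact set. Split $b_\phi(x_0)$ by fixed cut-offs around the points $(0,s_j)$.

The remainder is $O(\tau^{-\infty})$. Indeed, away from the axis $\Phi_\tau$ is negligible. Near the axis, on the support of the remainder, the tangential gradient of $s$ is bounded below. Each integration by parts gains $\tau^{-1}$ and, by \eqref{sel}, loses at most $k$. This includes the points where the axis is tangent to $S$.

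Near $(0,s_j)$ the surface is a graph $s=\psi_j(X/k)$, with $\psi_j(0)\to s_j$, $\nabla\psi_j(0)\to0$ and $\psi_j''(0)\to Q_j$. Put $\beta_j=k\nabla\psi_j(0)$ and $p^j(X)=p(X/k,\psi_j(X/k))$. On this graph $k\varrho(x_0,\cdot)\le C(|X|+|\beta_j|)$. So \eqref{sel} gives, for every $l$,
\begin{equation}\label{wt}
\int(1+|X|+|\beta_j|)^{-n}|\nabla_X^lp^j|^2\,dX\le C_l .
\end{equation}
The contribution of the graph has the form
\[
\int e^{i\tau\psi_j(X/k)}\big(p^j_0\Psi_0+p^j_1\Psi_1\big)\,dX .
\]
Here $(\Psi_0,\Psi_1)\to(-i\sigma_j,1)\,\Phi(s_j,\cdot)$ in the Schwartz class, and $\sigma_j=\pm1$ is the sign of $\nu\cdot e$ on the graph. The phase has gradient $\beta_j+O(|X|)$ and bounded derivatives of higher order.

If $|\beta_j|\to\infty$, this contribution tends to zero. To see this, integrate by parts repeatedly where $|X|\le\delta|\beta_j|$, use the decay of $\Psi_0,\Psi_1$ elsewhere, and apply \eqref{wt}. In this case set $F_j=0$.

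Otherwise we may assume that $\beta_j$ and $e^{i\tau\psi_j(0)}$ converge and, by \eqref{wt}, that $p^j\to\bar p^{\,j}$ in $C^\infty_{\rm loc}$. Since $k^{-2}\Delta_S$ tends to $\Delta_X$, \eqref{sel} and Fatou's lemma give
\[
\int(1+|X|)^{-n}|\Delta^l\bar p^{\,j}|^2\,dX\le C(2M)^{4l}\qquad\text{for all }l,
\]
with $C$ independent of $l$. If $\hat v\in C_c^\infty(\{|\eta|>2M\})$, then $\langle\bar p^{\,j},v\rangle=\langle\Delta^l\bar p^{\,j},\Delta^{-l}v\rangle\to0$ as $l\to\infty$. Hence
\[
F_j=\lim e^{i\tau\psi_j(0)+i\beta_j\cdot X}\big(p_1^j-i\sigma_jp_0^j\big)
\]
is a tempered function whose Fourier transform has compact support. Since $\beta_1=0$ and $\psi_1(0)=0$, we have $F_1(0)=1$.

Passing to the limit in $b_\phi(x_0)$, we find $\sum_j\int e^{iQ_jX\cdot X/2}F_j(X)\Phi(s_j,X)\,dX=0$ for a dense set of $\phi$. As $\Phi(s,\cdot)=e^{is\Delta/2}\Phi(0,\cdot)$, this means that
\begin{equation}\label{lim}
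\sum_je^{is_j\Delta/2}\big(e^{iQ_jX\cdot X/2}F_j\big)=0\qquad\text{in }\mathcal S'(\R^{n-1}).
\end{equation}

\emph{Step 4. The terms cannot cancel.} Choose $s_*\in\R$ such that all matrices $A_j=I+(s_j+s_*)Q_j$ are invertible. The operator $e^{i(s_j+s_*)\Delta/2}$ maps $e^{iQ_jX\cdot X/2+i\eta\cdot X}$ to
\[
C_j\exp\Big(\tfrac i2Q_jA_j^{-1}X\cdot X+iA_j^{-1}\eta\cdot X-\tfrac i2(s_j+s_*)A_j^{-1}\eta\cdot\eta\Big),\qquad C_j\ne0 .
\]
Applying $e^{is_*\Delta/2}$ to \eqref{lim}, we therefore get
\[
\sum_je^{i\tilde Q_jX\cdot X/2}\tilde F_j(X)=0,\qquad\tilde Q_j=Q_jA_j^{-1}.
\]
The $\tilde F_j$ are entire of exponential type, and $\tilde F_1\not\equiv0$. For $j\neq l$, the equality $\tilde Q_j=\tilde Q_l$ is equivalent to $Q_l-Q_j=(s_l-s_j)Q_lQ_j$, which is \eqref{res}. So the $\tilde Q_j$ are distinct.

We conclude as in Borel's theorem on sums of exponentials. Choose a real $X_0$ such that $\tilde F_1(X_0)\ne0$ and the numbers $q_j=\tilde Q_jX_0\cdot X_0$ are distinct. Put $f_j(w)=\tilde F_j(wX_0)$ for $w\in\mathbb C$. Among the indices with $f_j\not\equiv0$, let $l$ have the smallest $q_l$. Then
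\[
f_l(w)=-\sum_{q_j>q_l}e^{i(q_j-q_l)w^2/2}f_j(w).
\]
Thus $r\mapsto f_l(e^{i\pi/4}r)$ has exponential type and Gaussian decay on $\R$. Its Fourier transform is entire and, by the Paley--Wiener theorem, compactly supported. Hence $f_l\equiv0$, a contradiction.
\end{proof}

\section{Two observability inequalities for the stationary wave-plate system}\label{s5}

In this section $D$ is non-resonant. We consider $(y,z)\in D(L)$ with
\begin{equation}\label{st}
(\Delta+\tau^2)y=cz+f,\qquad(\Delta^2-\tau^2)z=-cy+g\qquad\text{in }\Omega .
\end{equation}

\begin{theorem}\label{o1}
There are $C,\tau_0$ such that, for $\tau\ge\tau_0$,
\[
\|y\|+\|z\|\le e^{C\tau}\big(\|f\|+\|g\|+\|y\|_\omega\big).
\]
\end{theorem}

\begin{theorem}\label{o0}
There are $C,\tau_0$ such that, for $\tau\ge\tau_0$,
\[
\|y\|+\|z\|\le e^{C\tau}\big(\|f\|+\|g\|+\|z\|_\omega\big).
\]
\end{theorem}

Theorem~\ref{up} does not involve $a$. Consequently all constants and thresholds in this section are uniform when $a$ and $1/a$ stay in a bounded subset of $C^\infty(\overline D)$.

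We factor the plate operator. The functions $z_\pm=(\Delta\mp\tau)z$ satisfy
\begin{equation}\label{fac}
(\Delta\pm\tau)z_\pm=g_1:=g-cy,\qquad z_\pm|_\Gamma=0,\qquad z=\frac{z_--z_+}{2\tau}.
\end{equation}

The first lemma says that the plate must radiate waves out of the patch. Its proof is also valid for $\Omega=(0,\pi)^n$.

\begin{lemma}\label{rad}
Let $\chi\in C_c^\infty(\Omega)$ equal $1$ near $\overline D$, and put $\cE=\|\chi f+[\Delta,\chi]y\|$. Suppose that $1\le\cM\le e^{Bk}$ and
\begin{equation}\label{hau}
\|u\|\le\cM\big(\|(\Delta+k^2)u\|+\|u\|_D\big),\qquad u\in H^2(\Omega)\cap H_0^1(\Omega).
\end{equation}
Then, for $\tau\ge\tau_0(B)$ and with $C=C(B)$,
\begin{gather}
\|\chi y\|\le C\tau^{-1}(\|z\|_D+\cE),\label{r1}\\
\|z\|\le C\cM(\tau^{3/2}\cE+\|g\|),\qquad\|z\|_S\le C\cM(\tau\cE+\|g\|).\label{r2}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Step 1.} We have $\|(\Delta+\tau^2)(\chi y)-cz\|=\cE$. So \eqref{rel0} gives \eqref{r1}, and
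\begin{equation}\label{r3}
\Big|\int_Daz\,U_h\Big|\le C\cE\|h\|_{L^2},\qquad\|g_1\|\le\|g\|+C\tau^{-1}(\|z\|_D+\cE).
\end{equation}
By \eqref{fac}, $\tau\|z_-\|+k\|z_-\|_{H^1}\le C\|g_1\|$. Applying \eqref{hau} to $z_+$, we obtain
\begin{equation}\label{r4}
\|z\|\le C\cM\big(\|z\|_D+\tau^{-1}\|g_1\|\big).
\end{equation}
If $\|z\|_D\le\tau^{-1}(\cE+\|g\|)$, then $\|\Delta z\|=\|z_--\tau z\|\le C\cM(\cE+\|g\|)$, which implies \eqref{r2}. So assume the opposite inequality. Then $\|g_1\|\le C\tau\|z\|_D$.

Put $r=(z_--R_k(1_\Omega g_1))/(2\tau)$ and $u=z-r$. Then $(\Delta+k^2)u=0$ in $\Omega$ and, by \eqref{free},
\begin{equation}\label{r5}
\|r\|+k^{-1}\|r\|_{H^1}\le Ck^{-3}\|g_1\|\le Ck^{-1}\|z\|_D .
\end{equation}
Thus $\|u\|_D$ is comparable to $\|z\|_D$, and $\|u\|\le e^{(B+1)k}\|u\|_D$ by \eqref{r4}. Lemma~\ref{band} applies to $u$ with $\kappa=k$.

\emph{Step 2.} In $D$ put $w=au$ and $v=[\Delta,a]u$, so that $(\Delta+\tau^2)w=(\tau^2-\tau)w+v$. By \eqref{b2}, $\|\gamma v\|_S\le Ck^{3/2}\|z\|_D$ and $\|\Delta v\|_D\le Ck^3\|z\|_D$. For $\|h\|_{L^2}=1$, \eqref{far} gives
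\[
\Big|\int_DvU_h\Big|\le\tau^{-1}\cN(\gamma v)+C\tau^{-2}\|\Delta v\|_D\le Ck^{1/2}\|z\|_D ,
\]
while \eqref{r3} gives $|\int_DwU_h|\le C(\cE+\|r\|)$. Using \eqref{far}, \eqref{r3} and \eqref{r5}, we find
\[
\cN(\gamma w)\le C\big(\tau\cE+k^{-1}\|g\|+k^{-3/2}\|z\|_D\big).
\]
By \eqref{b1}, $\|\Pi_{Mk}^\perp\gamma w\|_S=O(k^{-\infty})\|z\|_D$. Theorem~\ref{up} therefore shows that $\|\gamma w\|_S$ obeys the same bound as $\cN(\gamma w)$.

On the other hand, \eqref{b2} gives $\|z\|_D\le Ck\|\gamma w\|_S$. The last term can thus be absorbed, and
\[
\|u\|_S+k^{-1}\|z\|_D\le C\big(\tau\cE+k^{-1}\|g\|\big).
\]
Together with \eqref{r3}, \eqref{r4} and $\|r\|_S\le C\tau^{-1}\|g_1\|$, this proves \eqref{r2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{o1}]
By \eqref{uc}, Lemma~\ref{rad} applies with $\cM=e^{Ck}$. It bounds $\|z\|$ and $\|y\|_D$. Another use of \eqref{uc}, with $O=D$, gives
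\[
\|y\|+\|z\|\le e^{C_1\tau}(\cE+\|f\|+\|g\|).
\]
Now apply Lemma~\ref{car} to $y$ in $G=\Omega\setminus\overline D$, with $O=\omega$, $G'\supset\operatorname{supp}\nabla\chi$ and $\mu=\mu_0\tau$. Since $\|\nabla'y\|_{\partial G}\le C\|y\|_{H^2(\Omega)}$, we get
\[
\cE\le C\tau^2e^{-\delta\mu_0\tau}(\|y\|+\|z\|)+e^{C\mu_0\tau}(\|f\|+\|y\|_\omega).
\]
It remains to choose $\mu_0$ large, with $\delta\mu_0>C_1$.
\end{proof}

When the plate is observed, we are led to an overdetermined problem in $D$ alone.

\begin{lemma}\label{ov}
There is $\tau_0$ such that, if $\tau\ge\tau_0$, $0\le\zeta\le\tau^2$, $z\in H_0^4(D)$, $y\in H^2(D)$ and $(\Delta^2-\zeta)z=-ay$, then
\[
\|y\|_D\le\|(\Delta+\tau^2)y\|_D .
\]
\end{lemma}

\begin{proof}
By elliptic regularity $z\in H^6(D)$. Define the first-order operator $Vv=a\Delta(v/a)-\Delta v$, and put $q=(\Delta+\tau^2+V)z$. Then
\begin{equation}\label{q}
q\in H^4(D)\cap H_0^2(D),\qquad(\Delta^2-\zeta)q=-a(\Delta+\tau^2)y+[\Delta^2,V]z .
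\end{equation}
Suppose that $\|y\|_D=1$ and $\|(\Delta+\tau^2)y\|_D\le1$. Using \eqref{rel0} twice, we have $\|z\|_D\le C$. The function $(\Delta+\tau^2+V)(\Delta^2-\zeta)z$ is bounded in $L^2(D)$. So the Dirichlet estimate for $\Delta^3$ and interpolation give $\|z\|_{H^6(D)}\le C\tau^6$. All remainders $O(\rho^{-N})$ below are therefore negligible.

Take $\rho=2M_0k$. Lemma~\ref{tan} gives $\|Tz\|_{H^4(\cC_-)}\le C$ for each cut-off $T$ at level $\rho$. The operator $[\Delta^2,V]$ has order $4$. Hence \eqref{loc}, \eqref{q} and Lemma~\ref{tan} give $\|Tq\|_{H^4(\cC_-)}\le C$.

On $S$ we have $\partial_s^jz=0$ for $j\le3$. Consequently $\partial_s^2q=\partial_s^4z=-ay$ there, and both $\partial_s^3q$ and $-\partial_s(ay)$ equal $\partial_s^5z$ plus a smooth multiple of $\partial_s^4z$. Thus
\[
y=-a^{-1}\partial_s^2q,\qquad\partial_\nu y=-a^{-1}\partial_s^3q+b\,\partial_s^2q\qquad\text{on }S,
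\]
with $b$ smooth and independent of $\tau$ and $\zeta$. Taking traces of $Tq$, we obtain
\[
\|\Pi_{2\rho}^\perp y\|_{H^{3/2}(S)}+\|\Pi_{2\rho}^\perp\partial_\nu y\|_{H^{1/2}(S)}\le C .
\]
In particular $\|\Pi_{2\rho}^\perp\gamma y\|_S\le Ck^{-3/2}$ and $\|\nabla'y\|_S\le Ck\|y\|_S+C$.

By \eqref{far}, $\cN(\gamma y)\le C\tau^{-1}$, and hence $\cN(\Pi_{2\rho}\gamma y)\le Ck^{-1/2}$. Theorem~\ref{up} gives $\|\gamma y\|_S\le Ck^{-1/2}$. Now \eqref{rel} with $\kappa=\tau$ yields $1=\|y\|_D\le Ck^{-1/2}$, which is false for large $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{o0}]
Let $\|y\|+\|z\|=1$, and suppose that
\[
\varepsilon:=\|f\|+\|g\|+\|z\|_\omega\le e^{-K\tau}.
\]
We derive a contradiction for a fixed large $K$ and all large $\tau$. The constants $B,M,\mu_0,K$ are chosen in this order.

\emph{Step 1. Removal of the sources.} Fix a ball $\omega'\Subset\omega$. Since $c=0$ in $\omega$, interior regularity gives $\|z_\pm\|_{\omega'}\le C\tau^2\varepsilon$. Apply \eqref{uc} to $z_\pm$ with $O=\omega'$, and to $y$ with $O=D$. We get $1\le e^{C\tau}(\|y\|_D+\varepsilon)$. So, for $K$ large, $\|y\|_D\ge2e^{-B\tau}$ with $B$ independent of $K$.

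In $\R^n$, the operator $\Delta^2-\tau^2$ has the right inverse $((\Delta-\tau)^{-1}-R_k)/(2\tau)$. By \eqref{free} and a Neumann series, \eqref{st} has a solution $(y',z')$, without boundary conditions, such that $\|y'\|_{H^2}+\|z'\|_{H^4}\le C\tau^2\varepsilon$. Then $Y=y-y'$ and $Z=z-z'$ solve \eqref{st} with $f=g=0$, and
\[
m:=\|Y\|_D\ge e^{-B\tau}.
\]

\emph{Step 2. Bounds in terms of $m$.} Put $Z_\pm=(\Delta\mp\tau)Z$. Let $\chi\in C_c^\infty(\Omega)$ equal $1$ near $\overline{D\cup\cC}$. Apply Lemma~\ref{car} in $\Omega\setminus\overline D$, with $O=\omega'$, $G'\supset\operatorname{supp}\nabla\chi$ and $\mu=\mu_0\tau$. The terms on $\Gamma$ and $\omega'$ are $O(\tau^3e^{C\mu}\varepsilon)$. Once $K$ is large in terms of $\mu_0$ and $B$, we have
\begin{equation}\label{ex}
e^{\delta\mu_0\tau}\|Z_\pm\|_{H^1(G')}+\mu_0\tau\|Z_\pm\|_S+\|\partial_\nu Z_\pm\|_S\le C_0\|\nabla'Z_\pm\|_S+e^{-\tau}m ,
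\end{equation}
where $C_0$ does not depend on $\mu_0$.

By \eqref{fac}, the right side is at most $C\tau^2$. If $\delta\mu_0>B$, it follows that $\|Z_\pm\|_{H^1(G')}\le m$, and so $\|(\Delta\pm\tau)(\chi Z_\pm)\|\le Cm$. By \eqref{rel0} and interior regularity,
\begin{equation}\label{Z}
\|\chi Z\|\le C\tau^{-3/2}m,\qquad\|Z\|_{H^4(\cC)}\le C\tau m .
\end{equation}

\emph{Step 3. High tangential frequencies.} Put $r=R_\tau(cZ)$ and $u=Y-r$. Then $\|r\|_{H^2}\le C\tau^{-1/2}m$, $(\Delta+\tau^2)u=0$, and $\|u\|\le e^{(B+1)\tau}\|u\|_D$. By Lemma~\ref{band} with $\kappa=\tau$, there is $M=M(B)\ge2M_0$ such that $\|T(cu)\|_{\cC}\le C_N\rho^{-N}m$ for cut-offs at any level $\rho\ge M\tau$. Moreover,
\[
(\Delta+\tau^2)r=cZ,\qquad(\Delta^2-\tau^2)Z=-cr-cu .
\]
Lemma~\ref{tan} in $\cC$ and \eqref{loc} give, for $T\prec\tilde T$,
\[
\|Tr\|_{H^2}+\|TZ\|_{H^4}\le C\rho^{-2}\big(\|\tilde Tr\|_{H^2}+\|\tilde TZ\|_{H^4}\big)+C\rho^{-N}m .
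\]
We iterate and take traces. For every $N$,
\begin{equation}\label{hf}
\|\Pi_\rho^\perp\partial_s^jZ\|_S\le C_N\rho^{-N}m,\qquad0\le j\le3,\quad\rho\ge M\tau .
\end{equation}
By dyadic summation the same holds in every Sobolev norm on $S$.

\emph{Step 4. The Cauchy data of $Z$ are negligible.} By \eqref{hf},
\[
\|\nabla'Z_\pm\|_S\le2M\tau\|Z_\pm\|_S+O(\tau^{-\infty})m .
\]
Take $\mu_0\ge4C_0M$. Then \eqref{ex} shows that $Z_\pm$ and $\partial_\nu Z_\pm$ are $O(\tau^{-\infty})m$ in $L^2(S)$. So are $Z$, $\partial_sZ$, $\Delta Z$ and $\partial_s\Delta Z$. Using \eqref{hf}, we find successively for $j=0,1,2,3$ that $\partial_s^jZ|_S$ is $O(\tau^{-\infty})m$ in every Sobolev norm.

In $D$, put
\[
Z_1=\chi_1(s)\sum_{j\le3}\frac{s^j}{j!}\,\partial_s^jZ|_S,\qquad\tilde Z=Z-Z_1,\qquad\tilde Y=Y+a^{-1}(\Delta^2-\tau^2)Z_1 .
\]
Then $\tilde Z\in H_0^4(D)$, $(\Delta^2-\tau^2)\tilde Z=-a\tilde Y$, and $\|\tilde Y-Y\|_{H^2(D)}=O(\tau^{-\infty})m$. Lemma~\ref{ov} and \eqref{Z} give
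\[
m/2\le\|\tilde Y\|_D\le\|(\Delta+\tau^2)\tilde Y\|_D\le C\tau^{-3/2}m .
\]
This is the desired contradiction.
\end{proof}

\section{Proof of the main results}\label{s6}

We use the following results on semigroups.

\begin{lemma}\label{sg}
Let $A$ generate a contraction semigroup on a Hilbert space and have no spectrum on $i\R$. Put $n(t)=\|e^{tA}A^{-1}\|$, and let $\beta>0$.

{\rm(a)} {\rm\cite{BD}} If $\|(i\tau-A)^{-1}\|=O(e^{C|\tau|^\beta})$, then $n(t)=O((\log t)^{-1/\beta})$.

{\rm(b)} {\rm\cite{BT}} If $\|(i\tau-A)^{-1}\|=O(|\tau|^\beta)$, then $n(t)=O(t^{-1/\beta})$.

{\rm(c)} {\rm\cite{BD}} If $|\tau|\,n(t)\le1/2$, then $\|(i\tau-A)^{-1}\|\le C(1+t)$.
\end{lemma}

An undamped mode is also an eigenvector of $\cA^*$, so $H_0$ and $H_0^\perp$ are invariant. Since $\cA$ has compact resolvent, Lemma~\ref{sg} applies to its part in $H_0^\perp$. By complex conjugation it suffices to consider $\tau>0$.

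Let $P(\tau)=L-\tau^2+i\tau\cD$. It is invertible exactly when $i\tau-\cA$ is. In that case, for large $\tau$,
\begin{equation}\label{eq}
C^{-1}\tau\|P(\tau)^{-1}\|\le\|(i\tau-\cA)^{-1}\|_{\mathcal L(H)}\le C\big(1+\tau\|P(\tau)^{-1}\|\big),
\end{equation}
where $P(\tau)^{-1}$ acts on $L^2(\Omega)^2$; see \cite[Lemmas 4.2 and 4.6]{AL}. If $P(\tau)W=F$, then $W$ solves \eqref{st}, and
\begin{equation}\label{en}
\|f\|+\|g\|\le C\big(\|F\|+\tau\|\cD^{1/2}W\|\big),\qquad\tau\|\cD^{1/2}W\|^2\le\|F\|\,\|W\| .
\end{equation}

\begin{proof}[Proof of Theorems~\ref{t2} and~\ref{t1}]
Use Theorem~\ref{o1} if $\alpha=1$ and Theorem~\ref{o0} if $\alpha=0$. With \eqref{en}, they give
\[
\|W\|\le e^{C\tau}\big(\|F\|+\|F\|^{1/2}\|W\|^{1/2}\big),\qquad\tau\ge\tau_0 .
\]
As $P(\tau)$ is Fredholm of index zero, it is invertible and $\|P(\tau)^{-1}\|\le e^{C\tau}$. Now \eqref{eq} proves Theorem~\ref{t2}. In particular the imaginary eigenvalues of $\cA$ are bounded, so $\dim H_0<\infty$. Lemma~\ref{sg}(a) gives Theorem~\ref{t1}.
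\end{proof}

Call an eigenvector of $L$ \emph{hidden} if its damped component vanishes on $\omega$. By \eqref{en}, every undamped mode comes from a hidden eigenvector.

\begin{proof}[Proof of Theorem~\ref{t3}]
(i) Let $(y,z)$ be hidden, with eigenvalue $\tau^2$. By analyticity $z=0$ in $\Omega\setminus\overline D$, so $z\in H_0^4(D)$. On $D_*$ put
\[
Y(x)=y(x_0+\varepsilon x),\qquad Z(x)=\varepsilon^{-4}z(x_0+\varepsilon x),\qquad a_\varepsilon(x)=a(x_0+\varepsilon x).
\]
With $\tilde\tau=\varepsilon\tau$ we have
\[
(\Delta^2-\varepsilon^2\tilde\tau^2)Z=-a_\varepsilon Y,\qquad(\Delta+\tilde\tau^2)Y=\varepsilon^6a_\varepsilon Z,\qquad Z\in H_0^4(D_*).
\]
Let $\tau_0$ be the threshold of Lemma~\ref{ov} for $D_*$. It is uniform in $x_0$ and $\varepsilon\le1$.

If $\tilde\tau\ge\tau_0$, that lemma and \eqref{rel0} give $\|Y\|_{D_*}\le C\varepsilon^6\|Z\|_{D_*}\le C\varepsilon^6\|Y\|_{D_*}$.

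If $\tilde\tau\le\tau_0$, use \eqref{q} for the rescaled problem. The coefficients of $V$ are now $O(\varepsilon)$ with all their derivatives, and $\zeta=O(\varepsilon^2)$. The Dirichlet estimate for $\Delta^2$ gives $\|q\|_{H^4}\le C\varepsilon\|Z\|_{H^4}$. By \eqref{rel0} and elliptic regularity,
\[
\|Z\|_{H^4}\le C\|(\Delta+\tilde\tau^2)Z\|_{H^2}=C\|q-VZ\|_{H^2}\le C\varepsilon\|Z\|_{H^4}.
\]

In both cases $Y=Z=0$ when $\varepsilon$ is small. Then $z=0$ in $\Omega$. So $y$ is analytic in $\Omega$ and vanishes in $D$, and $y=0$.

(ii) We show that the coefficients without hidden eigenvectors form an open dense set. By the uniformity noted in Section~\ref{s5}, each $a$ has a neighborhood $\mathcal V$ on which all eigenvalues of hidden eigenvectors are bounded by one number $E$. Under bounded almost everywhere convergence of $c$, normalized hidden eigenvectors with bounded eigenvalues have a subsequence converging to a hidden eigenvector. This proves openness.

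For density, let $K\subset D$ be a product of Cantor sets of positive measure. The coupling $1_K$ has no hidden eigenvector. Indeed, the damped component would be continuous, and analytic in the connected dense set $\Omega\setminus K$, hence zero. The other component would then be analytic in $\Omega$ and zero almost everywhere on $K$. By the compactness just used, there is $b\in C^\infty(\overline D)$ with $0\le b\le1$ that has no hidden eigenvector with eigenvalue at most $E+\|a\|_\infty+1$.

Consider the coefficients $(1-\sigma)a+\sigma b$, $0\le\sigma\le1$. By \cite[Chapter VII, Theorem 3.9]{Ka}, $L$ has an orthonormal basis of eigenvectors that depend analytically on $\sigma$, as do the eigenvalues. The derivatives of the eigenvalues are bounded by $\|a\|_\infty+1$. So only finitely many branches reach $(-\infty,E]$, and they cross branches different from themselves at finitely many $\sigma$.

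For each group of identical branches among these, form the Gram determinant in $L^2(\omega)$ of the damped components. It is analytic in $\sigma$ and nonzero at $\sigma=1$. Hence a hidden eigenvector with eigenvalue at most $E$ exists for only finitely many $\sigma$. For all small $\sigma>0$, the coefficient lies in $\mathcal V$ and has no hidden eigenvector.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t4}]
\emph{Step 1. Upper bounds.} In Lemma~\ref{rad}, choose $\chi=1$ near $\Omega\setminus\omega$. Let $P(\tau)W=F$. The interior estimate on $\operatorname{supp}\nabla\chi$ and \eqref{en} give
\begin{equation}\label{col}
\cE+\|g\|+\tau\|y\|_\omega\le C\big(\|F\|+\tau^{1/2}\|F\|^{1/2}\|W\|^{1/2}\big).
\end{equation}
By \eqref{r1} and \eqref{r2}, $\|P(\tau)^{-1}\|\le C\cM^2\tau^4$. Thus
\[
\|(i\tau-\cA)^{-1}\|_{\mathcal L(H)}\le C\cM^2\tau^5,\qquad\tau\ge\tau_0 .
\]
With $\cM=e^{C\sqrt\tau}$, Lemma~\ref{sg}(a) gives (i).

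In $(0,\pi)^n$ the Schr\"odinger equation is observable from every open set \cite{Ja,Ko}. By \cite[Theorem 5.1]{Mi}, \eqref{hau} then holds with $\cM$ independent of $k$. Lemma~\ref{sg}(b) gives the rate in (ii). The threshold $\tau_0$ is again locally uniform in $a$, so the proof of Theorem~\ref{t3}(ii) applies.

For (iii) we use the theorem of Bourgain and Rudnick \cite{BR}. On the standard torus of dimension $2$ or $3$, the $L^2$ norm of an eigenfunction with large eigenvalue is comparable to the $L^2$ norm of its restriction to a fixed analytic hypersurface with nonzero curvature. By reflection, this applies on $S$ to the Dirichlet eigenfunctions of $\Omega$ and to their derivatives.

The Dirichlet eigenvalues are integers. Let $z_*$ be the component of $z$ in the eigenspace of an integer nearest to $\tau$. Then $\|z-z_*\|_{H^1}\le C\|g_1\|$. By \eqref{r2} and \eqref{r3},
\[
\|z\|\le C(\|z\|_S+\|g_1\|)\le C\big(\tau\cE+\|g\|+\tau^{-1}\|z\|\big).
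\]
Now \eqref{col} gives $\|P(\tau)^{-1}\|\le C\tau^3$. So the resolvent is $O(\tau^4)$, which gives the rate $t^{-1/4}$.

\emph{Step 2. Optimality in} (iii). Let $\cR=(\Delta+\tau^2-i\tau d)^{-1}$. Applying \eqref{rel0} to $\chi\cR F$ and arguing as for \eqref{col}, we get $\|\cR\|\le C/\tau$. Let $\lambda$ be a large Dirichlet eigenvalue with spectral projection $\pi_\lambda$, and let $|\tau^2-\lambda^2|\le1$. We claim that
\begin{equation}\label{cl}
\|\cR c\,\pi_\lambda\|\le C\tau^{-2}.
\end{equation}
Let $\phi=\pi_\lambda\phi$ have norm $1$, and let $p=\gamma(a\phi)$. By \cite{BR}, $\|p\|_S\le C$ and $\|p\|_{H^2(S)}\le C\tau$. The function
\[
v=a\phi-\chi_1(s)(p_0\cos\tau s+p_1\sin\tau s)
\]
belongs to $H_0^2(D)$. Extended by zero, it satisfies $\|v\|\le C$ and $(\Delta+\tau^2-i\tau d)v=\tau^2c\phi+O(\tau)$ in $L^2$. This proves \eqref{cl}.

We have $P(\tau)(\cR cz,z)=(0,Kz)$, where $K=\Delta^2-\tau^2+c\cR c$. On the range of $\pi_\lambda$, consider $E(\tau)=\pi_\lambda c\cR c\,\pi_\lambda$. By \eqref{cl}, $E(\tau)=O(\tau^{-2})$. Also
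\[
|\operatorname{Im}\langle E(\tau)\phi,\phi\rangle|=\tau\|d^{1/2}\cR c\phi\|^2\le C\tau^{-3}\|\phi\|^2 .
\]
By continuity we can choose $\tau$ so that $\tau^2-\lambda^2$ is the lowest eigenvalue of $\operatorname{Re}E(\tau)$. Let $\phi$ be a corresponding unit eigenvector. Then $\pi_\lambda K\phi=O(\tau^{-3})$ and $(1-\pi_\lambda)K\phi=O(\tau^{-2})$. The function
\[
\phi'=-(\Delta^2-\tau^2)^{-1}(1-\pi_\lambda)K\phi
\]
is $O(\tau^{-3})$, and $K(\phi+\phi')=O(\tau^{-3})$. By \eqref{eq}, the resolvent of $\cA$ is at least $\tau^4/C$ along a sequence $\tau\to\infty$. On $H_0$ it is $O(1/\tau)$. Lemma~\ref{sg}(c) now excludes every rate $o(t^{-1/4})$.
\end{proof}

\begin{remark}\label{wg}
Let $\Omega$ be a ball. Its whispering gallery eigenfunctions $\phi$, with eigenvalues $\lambda\to\infty$, are $O(e^{-\delta\sqrt\lambda})$ on any fixed compact subset. If $\alpha=0$ or $d$ has compact support, test $P(\sqrt\lambda)$ on $(\phi,0)$. If $\alpha=1$, test $P(\lambda)$ on $(0,\phi)$. By \eqref{eq} and Lemma~\ref{sg}(c), these two choices show that the rates of Theorems~\ref{t1} and~\ref{t4}(i), respectively, are optimal.
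\end{remark}

\begin{proof}[Proof of Theorem~\ref{t5}]
(i) Choose $Y_*\in C^\infty(\overline D_*)$, positive in $D_*$ and equal to the squared distance to $\partial D_*$ near $\partial D_*$. Then $(\Delta+\kappa^2)Y_*>0$ on $\overline D_*$ for large $\kappa$. Put $Y(x)=Y_*(x/\varepsilon)$. Since $\varepsilon\lambda_1\to\infty$ as $\varepsilon\to0$, we have $(\Delta+\tau^2)Y>0$ on $\overline D$ when $\varepsilon$ is small and $\tau$ is close to $\lambda_1$.

The eigenvalue $\lambda_1$ is simple, with a positive eigenfunction $\phi_1$. For small $\delta>0$, the implicit function theorem in $W^{4,p}$, $p>n$, gives a solution $(\tau,z)$ near $(\lambda_1,\phi_1)$ of
\[
(\Delta^2-\tau^2)z=-\delta^2\,1_D\,\frac{Y(\Delta+\tau^2)Y}{z},\qquad z|_\Gamma=\Delta z|_\Gamma=0 .
\]
The function $z$ is positive on $\overline D$. It belongs to $C^\infty(\overline D)$ by regularity for transmission problems. So $a=\delta(\Delta+\tau^2)Y/z$ satisfies \eqref{hc}. For this coefficient, $(\delta Y1_D,z)$ is an eigenvector of $L$ whose first component vanishes outside $D$.

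(ii) We first show that, for any $j$, there is a dense set of pairs $(R_1,R_2)$ for which $L$ has an eigenvector with eigenvalue $\tau^2>j^2$ whose damped component vanishes outside $D$. Multiplication by $x=|(x_1,x_2,x_3)|$ reduces radial functions to the same system on the interval $(0,R_2)$, with $\Delta=\partial_x^2$.

\emph{Step 1. The case $\alpha=1$.} Fix $R_2$ and put $\kappa=l\pi/R_2$ with $l$ a large integer. For given $z$, the function
\[
y(x)=\tau^{-1}\int_x^{R_2}\sin\big(\tau(x'-x)\big)\,c(x')z(x')\,dx'
\]
solves the first equation and vanishes for $x\ge R_1$. The map $z\mapsto y$ and its $\tau$-derivative have norm $O(\tau^{-1})$ on $L^2$.

Look for $z=\sin\kappa x+w$ with $w\perp\sin\kappa x$. Project the second equation onto $\sin\kappa x$ and its orthogonal complement. The spectral gap of $\partial_x^4$ at $\kappa^4$ is of order $\kappa^3$. So the contraction principle, on $\{|\tau^2-\kappa^4|\le1,\ \|w\|_{L^2}\le1\}$, gives a solution that is continuous in $R_1$, with $\tau=\kappa^2+O(\kappa^{-4})$ and $\|w\|_{L^2}=O(\kappa^{-5})$. The only remaining condition is $y(0)=0$. We compute
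\[
\tau^2y(0)=-\cos(\kappa^2R_1)\sin(\kappa R_1)+O(\kappa^{-1}).
\]
For large $l$, this changes sign in any given interval of values of $R_1$.

\emph{Step 2. The case $\alpha=0$.} For large $\tau$, the roots of $(\sigma-\tau^2)(\sigma^2-\tau^2)=1$ are $\sigma_1=k_1^2$, $\sigma_2=k_2^2$ and $\sigma_3=-k_3^2$, with $k_1\sim\tau$ and $k_2\sim k_3\sim\sqrt\tau$. We solve
\begin{equation}\label{cot}
k_1\cot(k_1R_1)=k_2\cot(k_2R_1)=k_3\coth(k_3R_1).
\end{equation}
Fix an interval of values of $R_1$ and a large integer $l$. Let $l\pi/\sqrt\tau$ range over the middle third of the interval. The second equation has a solution $R_1(\tau)=(l\pi+O(1))/k_2$ that is continuous in $\tau$. Along it, $k_1R_1$ covers many periods of the cotangent, so the first equation holds for some $\tau$.

By \eqref{cot}, suitable nonzero multiples $v_1,v_2,v_3$ of $\sin k_1x$, $\sin k_2x$ and $\sinh k_3x$ have the same Cauchy data at $R_1$. Choose $(b_1,b_2,b_3)\neq0$ with $\sum b_i=\sum b_i\sigma_i=0$. On $(0,R_1)$ put $z=\sum b_iv_i$ and $y=(\tau^2-\partial_x^4)z$. They solve the system, and $z$ vanishes at $R_1$ together with three derivatives. Continue $z$ by zero, and $y$ as a solution of $y''+\tau^2y=0$. Every closed interval of length $\pi/\tau$ beyond $R_1$ contains a zero of $y$. Take $R_2$ among these zeros.

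\emph{Step 3.} Choose $t(\tau)$ with $\tau^2r(t(\tau))\le1$. Let $\mathcal O_j$ be the set of pairs $(R_1,R_2)$ for which there are $\tau>j$ and $W\in D(L)$, with damped component $W_d$, such that
\[
\|(L-\tau^2)W\|+\tau\|W_d\|_{\Omega\setminus D}<\frac{\|W\|}{1+t(\tau)} .
\]
Dilating $W$ with $\tau$ fixed shows that $\mathcal O_j$ is open. It is dense by Steps 1 and 2. So $\bigcap_j\mathcal O_j$ is a dense $G_\delta$ set.

Take a pair in this set and any $d$ that vanishes on $D$. By \eqref{eq}, along a sequence $\tau\to\infty$, either $i\tau$ is an eigenvalue of $\cA$ or
\[
\|(i\tau-\cA)^{-1}\|_{\mathcal L(H)}\ge\tau(1+t(\tau))/C .
\]
Essential stability at rate $r(t)$ would exclude large imaginary eigenvalues and, by Lemma~\ref{sg}(c), would bound this norm by $C(1+t(\tau))$ for large $\tau$. It therefore fails.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AH} S. Agmon and L. H\"ormander, Asymptotic properties of solutions of differential equations with simple characteristics, J. Analyse Math. 30 (1976), 1--38.

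\bibitem{ABN} M. Akil, H. Badawi and S. Nicaise, Stability results of locally coupled wave equations with local Kelvin-Voigt damping: cases when the supports of damping and coupling coefficients are disjoint, arXiv:2203.01632.

\bibitem{ACK} F. Alabau, P. Cannarsa and V. Komornik, Indirect internal stabilization of weakly coupled evolution equations, J. Evol. Equ. 2 (2002), 127--150.

\bibitem{ABL} F. Alabau-Boussouira and M. L\'eautaud, Indirect stabilization of locally coupled wave-type systems, ESAIM Control Optim. Calc. Var. 18 (2012), 548--582.

\bibitem{AL} N. Anantharaman and M. L\'eautaud, Sharp polynomial decay rates for the damped wave equation on the torus, Anal. PDE 7 (2014), 159--214; arXiv:1210.6879.

\bibitem{BLR} C. Bardos, G. Lebeau and J. Rauch, Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary, SIAM J. Control Optim. 30 (1992), 1024--1065.

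\bibitem{BD} C. J. K. Batty and T. Duyckaerts, Non-uniform stability for bounded semi-groups on Banach spaces, J. Evol. Equ. 8 (2008), 765--780.

\bibitem{Be} C. A. Berenstein, An inverse spectral theorem and its relation to the Pompeiu problem, J. Analyse Math. 37 (1980), 128--144.

\bibitem{BY} C. A. Berenstein and P. C. Yang, An inverse Neumann problem, J. Reine Angew. Math. 382 (1987), 1--21.

\bibitem{BPS} E. Bl{\aa}sten, L. P\"aiv\"arinta and J. Sylvester, Corners always scatter, Comm. Math. Phys. 331 (2014), 725--753.

\bibitem{BT} A. Borichev and Y. Tomilov, Optimal polynomial decay of functions and operator semigroups, Math. Ann. 347 (2010), 455--478.

\bibitem{BR} J. Bourgain and Z. Rudnick, Restriction of toral eigenfunctions to hypersurfaces and nodal sets, Geom. Funct. Anal. 22 (2012), 878--937; arXiv:1105.0018.

\bibitem{Bu} N. Burq, D\'ecroissance de l'\'energie locale de l'\'equation des ondes pour le probl\`eme ext\'erieur et absence de r\'esonance au voisinage du r\'eel, Acta Math. 180 (1998), 1--29.

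\bibitem{CW} Y. Cui and Z. Wang, On the asymptotic stability of wave equations coupled by velocities of anti-symmetric type, arXiv:2005.07977.

\bibitem{DF} H. Donnelly and C. Fefferman, Nodal sets of eigenfunctions on Riemannian manifolds, Invent. Math. 93 (1988), 161--183.

\bibitem{Fu} X. Fu, Sharp decay rates for the weakly coupled hyperbolic system with one internal damping, SIAM J. Control Optim. 50 (2012), 1643--1660.

\bibitem{FL} X. Fu and Q. L\"u, Stabilization of the weakly coupled wave-plate system with one internal damping, arXiv:1801.00232.

\bibitem{FI} A. V. Fursikov and O. Yu. Imanuvilov, Controllability of Evolution Equations, Lecture Notes Series 34, Seoul National University, 1996.

\bibitem{Ja} S. Jaffard, Contr\^ole interne exact des vibrations d'une plaque rectangulaire, Portugal. Math. 47 (1990), 423--429.

\bibitem{Ka} T. Kato, Perturbation Theory for Linear Operators, second edition, Springer, 1976.

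\bibitem{Ko} V. Komornik, On the exact internal controllability of a Petrowsky system, J. Math. Pures Appl. 71 (1992), 331--342.

\bibitem{Le} G. Lebeau, \'Equation des ondes amorties, in: Algebraic and Geometric Methods in Mathematical Physics, Kluwer, 1996, 73--109.

\bibitem{LR} G. Lebeau and L. Robbiano, Stabilisation de l'\'equation des ondes par le bord, Duke Math. J. 86 (1997), 465--491.

\bibitem{Mi} L. Miller, Controllability cost of conservative systems: resolvent condition and transmutation, J. Funct. Anal. 218 (2005), 425--444.

\bibitem{Te} L. Tebou, Energy decay estimates for some weakly coupled Euler-Bernoulli and wave equations with indirect damping mechanisms, Math. Control Relat. Fields 2 (2012), 45--60.

\bibitem{VX} M. S. Vogelius and J. Xiao, Finiteness results for non-scattering Herglotz waves: the case of inhomogeneities obtained by very general perturbations of disks, arXiv:2411.07743.

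\bibitem{Xi} J. Xiao, Finiteness of nonscattering wavenumbers for Herglotz incident waves, arXiv:2602.19302.

\bibitem{Zw} M. Zworski, Semiclassical Analysis, American Mathematical Society, 2012.

\end{thebibliography}

\end{document}
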